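\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\sc Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\wt}{\widetilde}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\title{A criterion for $J$-spectral factorization of analytic matrix functions with zeros on the unit circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $S$ be a Hermitian matrix function of constant signature which is analytic on the unit circle and whose determinant is not identically zero. We give a necessary and sufficient condition for $S$ to have a stable $J$-spectral factor with complex coefficients. The zeros of the determinant on the circle and the leading principal minors are not restricted. The condition is a finite system of dimension inequalities, and its largest violation equals the least number of unstable zeros of a causal factor. Inequalities of the same form decide whether an algebraic Riccati equation with an arbitrary Hermitian quadratic term has an almost stabilizing Hermitian solution. If the factor or the solution is required to be real, both existence problems are NP-hard.
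\end{abstract}

\begin{IEEEkeywords}
$J$-spectral factorization, boundary zeros, algebraic Riccati equation, invariant Lagrangian subspaces.
\end{IEEEkeywords}

\section{Introduction}

A positive semidefinite Laurent matrix polynomial always has a spectral factor, even if its determinant has zeros on the unit circle. The indefinite factorization used in $\mathcal H_\infty$ control \cite{GGLD} behaves differently. Constant signature is enough for a symmetric factorization of a matrix polynomial \cite{Yak}, \cite{GLR82}, but there may be no stable factor. If the determinant has no zeros on the circle, the obstruction is well understood: a stable factor exists exactly when one homogeneous Riemann problem has only the trivial solution \cite{NS}, \cite{Mei}; see also \cite{Ran}.

The singular case, with zeros on the circle, is harder. In general these zeros can be shared between the factor and its adjoint in a continuum of ways, and some ways may lead to a stable factor while others do not. In state space terms, one has to find, among the invariant Lagrangian subspaces of a Hamiltonian matrix, one which is a graph. The existence, uniqueness and parametrization of invariant Lagrangian subspaces, with consequences for Riccati equations, are treated in \cite{RR}, \cite{FMX}. The graph property is automatic under semidefiniteness and controllability assumptions \cite{LR}. There are also algorithms which admit boundary zeros \cite{Lar}, \cite{Ste}. To our knowledge, however, no general criterion is available which eliminates the search over this continuum.

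Ephremidze and Spitkovsky \cite{ES} adapted the Janashia--Lagvilava method \cite{JLE} to indefinite matrix functions whose leading principal minors have constant signs, and tested it on a singular example. They named two further goals: to drop the assumption on the minors, and to find a simple necessary and sufficient condition for the factorization to exist.

In this paper we obtain such a condition for matrix functions which are analytic on the circle and have a determinant not identically zero (Theorem~\ref{main}). One solves the homogeneous Riemann problem allowing poles of prescribed orders at the boundary zeros. The number of independent solutions is then compared with a number which depends only on the orders and signs of the vanishing eigenvalues. As in Hall's marriage theorem, the resulting inequalities are both necessary and sufficient. Their largest violation is the least possible number of unstable zeros of a factor.

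The proof gives an exact procedure, based on factor extraction rather than on the recursion of \cite{ES}, which attains this minimum for almost every choice of its parameters. It also gives a solvability criterion for Riccati equations with no definiteness or controllability assumption (Theorem~\ref{ric}). These results concern complex factors and Hermitian solutions. Theorem~\ref{real} shows that the corresponding real problems are NP-hard.

\section{Formulation of the problem}

Throughout, $S$ is an $r\times r$ matrix function which is analytic in a neighborhood of $\T=\{|z|=1\}$ and Hermitian on $\T$. We assume that the set
$$Z=\{\zeta\in\T:\det S(\zeta)=0\}$$
is finite, and that $S$ has $p$ positive and $q$ negative eigenvalues at every point of $\T\setminus Z$. Let $J=\operatorname{diag}(I_p,-I_q)$, and write $\wt F(z)=F(1/\bar z)^*$.

A \emph{causal factor} of $S$ is an $r\times r$ matrix function $S_+$, analytic in a neighborhood of the closed unit disk, such that
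\begin{equation}\label{fac}
S=S_+\,J\,\wt S_+ .
\end{equation}
We denote by $\nu(S_+)$ the number of zeros of $\det S_+$ in the open disk, counted with multiplicities. The factor is \emph{stable} if $\nu(S_+)=0$. In that case \eqref{fac} is a $J$-spectral factorization in the sense of \cite{ES}. Our problem is to find the minimum of $\nu(S_+)$.

\begin{remark}\label{class}
If $S$ is a Laurent polynomial of degree $N$, then every stable factor is a polynomial of degree at most $N$. This follows from the identity $S_+=S\wt S_+^{-1}J$ for $|z|>1$.

Nothing is gained by allowing factors in $H^2$ with outer determinant. Indeed, let $S_+$ be such a factor, and let $\varphi\ne0$ be a scalar polynomial for which $\varphi S^{-1}$ is bounded on $\T$. Then $F=\varphi S_+^{-1}=\varphi J\wt S_+S^{-1}$ belongs to $L^2$ and to the Smirnov class, hence to $H^2$. So the Fourier coefficients of $\wt\varphi S_+=S\wt FJ$ decay geometrically. Therefore $S_+$ is meromorphic across $\T$, and it has no poles on $\T$ since it is square integrable.
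\end{remark}

\section{Notation}

We write $x_+=\max(x,0)$ for real $x$. For a Hermitian matrix $H$, $\operatorname{sig}H$ is the number of positive eigenvalues minus the number of negative ones.

Let $\mathcal O$ and $\mathcal M$ be the germs of analytic and of meromorphic functions at $t=0$. The space of principal parts is $\mathcal Q=\mathcal M^r/\mathcal O^r$. A matrix $Y\in\mathcal O^{r\times r}$ acts on $\mathcal Q$, and $\ker Y$ denotes its kernel there. Near $\zeta\in\T$ we use the coordinate $z=\zeta e^{it}$, in which $\wt F(t)=F(\bar t)^*$.

A \emph{normal form of height $m$} is a matrix function which, up to the order of coordinates, equals
$$\Delta(t)=H_0\oplus tH_1\oplus\dots\oplus t^mH_m .$$
Here the $H_k$ are constant invertible Hermitian matrices, any of which may be empty. We denote by $m_i$ the exponent of the block containing the $i$th coordinate. For $k\ge1$, put
\begin{equation}\label{inv}
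n_k=\#\{i:m_i\ge k\},\qquad
\sigma_k=\sum_{j\ge0}\operatorname{sig}H_{k+2j},\qquad
\kappa_k=\tfrac12\big(n_k-|\sigma_k|-|\sigma_{k+1}|\big).
\end{equation}
The form $\Delta(t)$ has the same signature for $t>0$ and $t<0$ exactly when $\sigma_1=0$.

By Rellich's theorem, $S(\zeta e^{it})$ has an analytic orthonormal basis of eigenvectors for small real $t$. Write the eigenvalues as $\varepsilon_it^{m_i}c_i(t)$, where $\varepsilon_i=\pm1$ and $c_i(0)>0$. Absorbing $\sqrt{c_i}$ into the eigenvectors, we get
\begin{equation}\label{rel}
S=\wt C_\zeta\,\Delta_\zeta\,C_\zeta,\qquad
\Delta_\zeta=\operatorname{diag}(\varepsilon_it^{m_i}),\qquad C_\zeta\in GL_r(\mathcal O).
\end{equation}
Thus $n_k(\zeta)$ counts the eigenvalues which vanish at $\zeta$ to order at least $k$, and $\sigma_k(\zeta)$ is the sum of the signs $\varepsilon_i$ over those of orders $k,k+2,k+4,\dots$ By our assumption, $\sigma_1(\zeta)=0$. We regard all the $\Delta_\zeta$, $\zeta\in Z$, as having a common height $m$.

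For $E\subset\{1,\dots,m\}$, let $h_E(k)=\#\{j\in E:j\le k\}$. Let $\partial E$ be the set of $k$ such that exactly one of $k-1$, $k$ belongs to $E$. A \emph{pattern} is a family $E=(E_\zeta)_{\zeta\in Z}$ of such sets. Its \emph{capacity} is
\begin{equation}\label{cap}
\Phi(E)=\frac12\sum_{\zeta\in Z}\Big(\sum_{k\in E_\zeta}n_k(\zeta)-\sum_{k\in\partial E_\zeta}|\sigma_k(\zeta)|\Big).
\end{equation}
By \eqref{inv}, we also have
\begin{equation}\label{cap2}
\Phi(E)=\sum_{\zeta\in Z}\Big(\sum_{k\in E_\zeta}\kappa_k(\zeta)+\sum_{k:\ k-1,\,k\in E_\zeta}|\sigma_k(\zeta)|\Big).
\end{equation}

Finally, let $\K$ be the space of vector functions $f$ with the following properties:
\begin{itemize}
\item $f$ is analytic for $|z|>1$, vanishes at infinity, and is meromorphic near $\T$;
\item $Sf$ extends analytically to the closed unit disk.
\end{itemize}
Let $\K(E)$ consist of those $f\in\K$ for which, at each $\zeta\in Z$, the $i$th coordinate of $C_\zeta f$ has a pole of order at most $h_{E_\zeta}(m_i)$, $i=1,\dots,r$. In other words, the pattern bounds the pole of $f$ along each eigenvector of $S$.

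\section{The main observation}

\begin{theorem}\label{main}
Let $S$ satisfy the assumptions of Section II. Then $S$ has causal factors, the space $\K$ is finite dimensional, and
\begin{equation}\label{minmax}
\min_{S_+}\nu(S_+)=\max_E\big(\dim\K(E)-\Phi(E)\big),
\end{equation}
where $S_+$ runs over causal factors with complex coefficients. In particular, $S$ has a stable factor if and only if
\begin{equation}\label{crit}
\dim\K(E)\le\Phi(E)\quad\text{for every pattern }E .
\end{equation}
\end{theorem}

If $Z$ is empty, \eqref{crit} is the classical condition $\K=\{0\}$.

\begin{remark}
The maximum in \eqref{minmax} can be found by evaluating $\dim\K(E)$ for a number of patterns which is polynomial in $m\cdot\#Z$. Indeed, the functions $h_E$ are closed under pointwise maximum and minimum, so the sets $\{(\zeta,k,j):1\le k\le m,\ 1\le j\le h_{E_\zeta}(k)\}$ are closed under union and intersection. The function $\dim\K(E)$ is supermodular on this lattice, since $\K(E\wedge F)=\K(E)\cap\K(F)$ and $\K(E\vee F)\supset\K(E)+\K(F)$. The function $\Phi$ is submodular, since by \eqref{cap2} it is a sum of terms $\kappa_k(h(k)-h(k-1))$ and $|\sigma_k|(h(k)-h(k-2)-1)_+$, which are convex functions of differences. Hence submodular minimization on a lattice of sets \cite{Sch} applies.
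\end{remark}

We derive Theorem~\ref{main} in Section V from a statement of linear algebra, which occupies the rest of this section. To a normal form $\Delta$ we attach the space and the form
\begin{equation}\label{model}
V=\Delta^{-1}\mathcal O^r/\mathcal O^r=\bigoplus_i t^{-m_i}\mathcal O/\mathcal O,\qquad
[f,g]=\operatorname{res}_{t=0}\ \wt g\,\Delta f .
\end{equation}
The form is Hermitian and nondegenerate, and multiplication by $t$ is selfadjoint. Let $\mathcal W(\Delta)$ be the set of subspaces $W\subset V$ which are invariant under $t$ and Lagrangian, that is, $W=W^{[\perp]}$. Put
$$U_E=\bigoplus_i t^{-h_E(m_i)}\mathcal O/\mathcal O\subset V .$$
For a finite family $(\Delta_\zeta)$, the symbols $V$ and $U_E$ stand for the direct sums over $\zeta$, and $\mathcal W$ is the set of sums $\bigoplus_\zeta W_\zeta$ with $W_\zeta\in\mathcal W(\Delta_\zeta)$. Note that $\dim U_E=\sum_\zeta\sum_{k\in E_\zeta}n_k(\zeta)$.

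\begin{theorem}\label{lin}
Let $(\Delta_\zeta)$ be a finite family of normal forms with $\sigma_1(\zeta)=0$. Then $\mathcal W$ is not empty, and for every subspace $L\subset V$,
\begin{equation}\label{lineq}
\min_{W\in\mathcal W}\dim(L\cap W)=\max_E\big(\dim(L\cap U_E)-\Phi(E)\big).
\end{equation}
\end{theorem}

The proof is by induction on the height and uses three lemmas. We first describe $\mathcal W(\Delta)$ for a single normal form:
\begin{equation}\label{lat}
W\in\mathcal W(\Delta)\iff W=\ker Y\ \text{ and }\ \Delta=\wt YRY\ \text{ for some }Y\in\mathcal O^{r\times r},\ R\in GL_r(\mathcal O).
\end{equation}
To see this, note that the preimage in $\mathcal M^r$ of a $t$-invariant subspace of $V$ is a free $\mathcal O$-module of rank $r$ containing $\mathcal O^r$. It therefore equals $Y^{-1}\mathcal O^r$ for an analytic $Y$ with $\det Y\not\equiv0$. Its orthogonal complement in $\mathcal M^r$ is $\{f:\wt Y^{-1}\Delta f\in\mathcal O^r\}$. The two modules coincide exactly when $\wt Y^{-1}\Delta Y^{-1}\in GL_r(\mathcal O)$. In particular, \eqref{lat} shows that $\mathcal W(\Delta)$ is empty unless $\sigma_1=0$.

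Now let $\sigma_1=0$ and $m\ge1$. Split the coordinates of $H_m$ into three groups of sizes $\kappa_m$, $\kappa_m$ and $|\sigma_m|$. With $\varepsilon$ denoting the sign of $\sigma_m$, put
$$
H^\circ=\begin{pmatrix}0&I&0\\ I&0&0\\0&0&\varepsilon I\end{pmatrix},\qquad
\Theta_m=\begin{pmatrix}I&0&0\\0&tI&0\\0&0&tI\end{pmatrix},\qquad
\Gamma_m=\{G:G^*H^\circ G=H_m\}.
$$
The set $\Gamma_m$ is a coset of a pseudo-unitary group, so it is a connected real analytic manifold. We extend $\Theta_m$ and $G\in\Gamma_m$ by the identity on the other coordinates. Let $\Delta'$ be obtained from $\Delta$ by replacing $t^mH_m$ with
$$t^{m-1}\begin{pmatrix}0&I\\I&0\end{pmatrix}\oplus\varepsilon t^{m-2}I .$$
The last block is empty if $m=1$. Thus $\Delta'$ is a normal form of height $m-1$, and
\begin{equation}\label{step}
\Delta=\wt B\,\Delta'B\qquad\text{for }B=\Theta_mG,\ G\in\Gamma_m .
\end{equation}
Objects attached to $\Delta'$ will be primed. We have $n'_k=n_k$ for $k\le m-2$, $n'_{m-1}=n_{m-1}-|\sigma_m|$, and $\sigma'_m=0$. Therefore
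\begin{equation}\label{same}
\sigma'_k=\sigma_k,\qquad\kappa'_k=\kappa_k\qquad(1\le k\le m-1).
\end{equation}

\begin{lemma}\label{red}
The set $\mathcal W(\Delta)$ consists exactly of the preimages $B^{-1}W'$ in $\mathcal Q$, where $B\in\Theta_m\Gamma_m$ and $W'\in\mathcal W(\Delta')$.
\end{lemma}

{\em Proof:} These preimages belong to $\mathcal W(\Delta)$ by \eqref{lat} and \eqref{step}. Conversely, let $W=\ker Y$ as in \eqref{lat}, and let $Y_0$ consist of the columns of $Y(0)$ corresponding to $H_m$. Since $Y\Delta^{-1}\wt Y=R^{-1}$ is analytic, its coefficient of $t^{-m}$ vanishes:
$$Y_0H_m^{-1}Y_0^*=0 .$$
So the range $K$ of $H_m^{-1}Y_0^*$ is $H_m$-isotropic, and its $H_m$-orthogonal complement is the null space of $Y_0$. By Witt's theorem, some $G\in\Gamma_m$ maps $K$ into the span of the second group of coordinates. The $H^\circ$-orthogonal complement of that span is spanned by the second and third groups. Hence $Y_0G^{-1}$ vanishes on these two groups, and $Y'=YG^{-1}\Theta_m^{-1}$ is analytic. By \eqref{step}, $\Delta'=\wt{Y'}RY'$. Thus $W'=\ker Y'$ belongs to $\mathcal W(\Delta')$, and $W=(\Theta_mG)^{-1}W'$. \qed

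\smallskip
The form $\Delta'$ does not depend on $G$, so we can iterate down to height zero, where $V=\{0\}$. We find that $\mathcal W(\Delta)$ consists of the kernels of the products
\begin{equation}\label{prod}
Y=\Theta_1G_1\Theta_2G_2\cdots\Theta_mG_m,\qquad G_k\in\Gamma_k ,
\end{equation}
and that $\Delta=\wt YRY$ with $R$ constant and invertible. For a family $(\Delta_\zeta)$, let $\Gamma$ be the product of all the manifolds $\Gamma_k$ over all $\zeta$. We obtain a surjection $\gamma\mapsto W_\gamma$ of the connected manifold $\Gamma$ onto $\mathcal W$. The number $\dim(L\cap W_\gamma)$ is the nullity of a matrix which depends analytically on $\gamma$. Consequently,
\begin{equation}\label{ae}
\text{for each }L,\quad\dim(L\cap W_\gamma)\text{ takes its least value for almost every }\gamma\in\Gamma .
\end{equation}

For finite dimensional subspaces, put
$$d(L_1,L_2)=\dim L_1-\dim(L_1\cap L_2)=\dim\big((L_1+L_2)/L_2\big).$$
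Then $d(L_1,L_3)\le d(L_1,L_2)+d(L_2,L_3)$, and $d(L_1,B^{-1}L_2)=d(BL_1,L_2)$ for the maps $B$ above.

\begin{lemma}\label{count}
Let $B\in\Theta_m\Gamma_m$ and $E\subset\{1,\dots,m\}$.

(a) If $E'=E\setminus\{m\}$, then $d(BU_E,U'_{E'})+\Phi'(E')=\Phi(E)$.

(b) For every $F'\subset\{1,\dots,m-1\}$ there is $F\subset\{1,\dots,m\}$ such that
$$d(BU_E,U'_{F'})+\Phi'(F')\ge d(U_E,U_F)+\Phi(F).$$
\end{lemma}

{\em Proof:} A matrix $G\in\Gamma_m$ mixes only coordinates with the same exponent, so $BU_E=\Theta_mU_E$. Write $y=h_E$ and $h=h_{F'}$. Comparing the orders of poles in each coordinate gives
\begin{align}
d(BU_E,U'_{F'})={}&\sum_{i:\,m_i<m}\big(y(m_i)-h(m_i)\big)_+\notag\\
&+\kappa_m\big(y(m)-h(m-1)\big)_++\kappa_m\big(y(m)-1-h(m-1)\big)_+
+|\sigma_m|\big(y(m)-1-h(m-2)\big)_+ .\label{poles}
\end{align}
The last term is absent if $m=1$.

If $F'=E'$, the right-hand side equals $\kappa_m\mathbf 1_{\{m\in E\}}+|\sigma_m|\mathbf 1_{\{m-1,\,m\in E\}}$. By \eqref{cap2} and \eqref{same}, this proves (a).

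If $y(m)\le h(m-1)$, take $F=F'$. Then $\Phi(F)=\Phi'(F')$, and $d(U_E,U_F)$ is the sum in the first line of \eqref{poles}. So (b) holds. Otherwise take $F=F'\cup\{m\}$, and put $a=y(m)-h_F(m)\ge0$. The second line of \eqref{poles} then equals
$$(2\kappa_m+|\sigma_m|)a+\kappa_m+|\sigma_m|\big(h(m-1)-h(m-2)\big)=n_ma+\Phi(F)-\Phi'(F').$$
Since $d(U_E,U_F)$ is the sum in the first line plus $n_ma$, (b) holds with equality. \qed

\smallskip
For the algebra of diagonal matrices, the next lemma is the linear case of the Rado--Edmonds intersection theorem \cite{Edm}. The idea of differentiating the kernel at a matrix of maximal rank is classical; see \cite{CB} for a related rank formula.

\begin{lemma}\label{gen}
Let $\mathcal A$ be a unital algebra of operators on a finite dimensional complex space $V$, with only finitely many invariant subspaces. Let $L,W\subset V$ be subspaces. Then there are an $\mathcal A$-invariant subspace $U$ and a nonzero polynomial $\mu$ on $\mathcal A$ such that
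$$d(L,gW)=d(L,U)+d(U,W)$$
for every invertible $g\in\mathcal A$ with $\mu(g)\ne0$.
\end{lemma}

{\em Proof:} Let $\pi:V\to V/L$ be the quotient map, and let $K(g)=\{x\in W:\pi gx=0\}$. Let $\delta$ be the least value of $\dim K(g)$. It is attained on an open set $\mathcal A_0\subset\mathcal A$, on which $K(g)$ depends analytically on $g$. For $\mu$ we take a minor of $\pi g|_W$ of order $\dim W-\delta$ which is not identically zero.

Choose $g_0\in\mathcal A_0$ so that the invariant subspace $U=\operatorname{span}\mathcal AK(g_0)$ has the largest possible dimension. If an invariant subspace does not contain $K(g_0)$, then it does not contain $K(g)$ for $g$ near $g_0$. There are only finitely many such subspaces. Hence, for $g$ near $g_0$, the subspace $\operatorname{span}\mathcal AK(g)$ contains $K(g_0)$, and so it contains $U$. By maximality it equals $U$. In particular,
$$K(g)\subset W\cap U\qquad\text{for all $g$ near }g_0 .$$

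Let $x\in K(g_0)$ and $a\in\mathcal A$. For small $s$, choose an analytic curve $x(s)\in K(g_0+sa)$ with $x(0)=x$. Differentiating $\pi(g_0+sa)x(s)=0$, we get
$$\pi ax=-\pi g_0x'(0),\qquad x'(0)\in W\cap U .$$
The vectors $ax$ span $U$, and $g_0U\subset U$. Therefore $\pi g_0$ maps $W\cap U$ onto $\pi U$, with kernel $K(g_0)$. Thus
$$\dim U-\dim(L\cap U)=\dim(W\cap U)-\delta .$$
If $g\in\mathcal A_0$ is invertible, then $\delta=\dim(L\cap gW)$, and the assertion follows. \qed

\smallskip
We apply the lemma to the algebra $\mathcal A$ of all operators on $V=\bigoplus_\zeta V_\zeta$ which preserve each $V_\zeta$ and commute with $t$. Two properties of this algebra are needed.

First, each of its invariant subspaces is some $U_E$ (cf.\ \cite{FHL}). Indeed, $\mathcal A$ contains $t$ and the coordinate projections, so an invariant subspace is a sum of spaces $t^{-h_i}\mathcal O/\mathcal O$ with $0\le h_i\le m_i$. Suppose $m_i\le m_j$ at the same $\zeta$. Then $\mathcal A$ contains the inclusion of the $i$th summand of \eqref{model} in the $j$th, and multiplication by $t^{m_j-m_i}$ from the $j$th summand to the $i$th. Hence $0\le h_j-h_i\le m_j-m_i$. Such numbers have the form $h_i=h_{E_\zeta}(m_i)$.

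Second, $g$ in Lemma~\ref{gen} can be chosen to preserve the form $[\cdot,\cdot]$. The algebra $\mathcal A$ is closed under taking adjoints, so it is the complexification of the real space of its selfadjoint elements. The entire function $a\mapsto\mu(e^{ia})$ is not identically zero on $\mathcal A$. Therefore it is nonzero at some selfadjoint $a$. The operator $g=e^{ia}$ preserves the form and maps $\mathcal W$ into itself.

\smallskip
{\em Proof of Theorem~\ref{lin}:} The set $\mathcal W$ is not empty by \eqref{prod}. We first show that
\begin{equation}\label{upper}
d(U_E,W)\le\Phi(E)\qquad\text{for all }E\text{ and all }W\in\mathcal W .
\end{equation}
Both sides are sums over $\zeta$, so we may consider one normal form. For $m=0$ there is nothing to prove. For $m\ge1$, write $W=B^{-1}W'$ by Lemma~\ref{red}. Induction and Lemma~\ref{count}(a) give
$$d(U_E,W)=d(BU_E,W')\le d(BU_E,U'_{E'})+d(U'_{E'},W')\le\Phi(E).$$
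By \eqref{upper}, $d(L,W)\le d(L,U_E)+\Phi(E)$. This is the inequality $\ge$ in \eqref{lineq}.

The opposite inequality says that for every $L$ there are $W\in\mathcal W$ and a pattern $F$ such that
\begin{equation}\label{goal}
d(L,W)\ge d(L,U_F)+\Phi(F).
\end{equation}
If this holds for subspaces of $V$, it holds for all finite dimensional spaces $L$ of principal parts, because replacing $L$ by $L\cap V$ changes both sides equally. We prove \eqref{goal} by induction on $m$. The case $m=0$ is trivial.

Suppose first that $L=U_E$. Again it suffices to treat one normal form. Fix $B\in\Theta_m\Gamma_m$, and apply the induction hypothesis to $\Delta'$ and the space $BU_E$. This gives $W'$ and $F'$. With $F$ from Lemma~\ref{count}(b), we have
$$d(U_E,B^{-1}W')=d(BU_E,W')\ge d(BU_E,U'_{F'})+\Phi'(F')\ge d(U_E,U_F)+\Phi(F).$$
So \eqref{goal} holds for each of the spaces $U_E$.

Now let $L\subset V$ be arbitrary. There are finitely many patterns, so by \eqref{ae} a single $W\in\mathcal W$ maximizes $d(U_E,W)$ for all $E$ at once. Apply Lemma~\ref{gen} to $L$ and this $W$. We get a pattern $E$ and a subspace $gW\in\mathcal W$ with
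$$d(L,gW)=d(L,U_E)+d(U_E,W).$$
By the preceding paragraph, there is $F$ for which the right-hand side is at least
$$d(L,U_E)+d(U_E,U_F)+\Phi(F)\ge d(L,U_F)+\Phi(F).$$
This proves \eqref{goal}. \qed

\section{Description of the algorithm}

We now construct a causal factor from each $\gamma\in\Gamma$ and prove Theorem~\ref{main}. The procedures assume exact knowledge of $Z$ and of the local data \eqref{rel}. We make no claim about their behavior under rounding errors.

\smallskip
{\bf Procedure 1.} Choose $\gamma\in\Gamma$. For each $\zeta\in Z$, form the product $Y_\zeta$ in \eqref{prod}, and put $X_\zeta=\wt C_\zeta\wt Y_\zeta$. Near $\zeta$ we then have $S=X_\zeta R_\zeta\wt X_\zeta$, with $R_\zeta$ constant and invertible.

\smallskip
{\bf Procedure 2.} Extract these local factors by elementary steps (for factor extraction, cf.\ \cite{KS}). Start with $P=I$. As long as $P^{-1}X_\zeta$ is singular at $\zeta$ for some $\zeta\in Z$, take a unit vector $v$ with $v^*(P^{-1}X_\zeta)(\zeta)=0$, and replace $P$ by
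$$P\cdot\big(I-vv^*+(z-\zeta)vv^*\big).$$
Every germ $P^{-1}X_{\zeta'}$ remains analytic. The order of the zero of its determinant drops by one if $\zeta'=\zeta$, and is unchanged otherwise. So the process ends with a matrix polynomial $P$, invertible outside $Z$, such that each $P^{-1}X_\zeta$ is invertible at $\zeta$. Consequently,
$$S_0=P^{-1}S\,\wt P^{-1}$$
is analytic, Hermitian and nonsingular on all of $\T$.

\smallskip
{\bf Procedure 3.} Factorize $S_0$. By the theorem of Nikolaichuk and Spitkovsky \cite{NS} (see also \cite[Ch.~V]{CG}), a nonsingular Hermitian matrix function with entries in the Wiener algebra has a representation
\begin{equation}\label{ns}
S_0=M\Lambda\wt M,\qquad
\Lambda=J_0\oplus\bigoplus_j\begin{pmatrix}0&z^{a_j}\\z^{-a_j}&0\end{pmatrix}.
\end{equation}
Here $M^{\pm1}$ are analytic in the disk and continuous in its closure, $J_0$ is diagonal with entries $\pm1$, and the $a_j$ are positive integers. In our case $M=S_0\wt M^{-1}\Lambda^{-1}$ continues analytically across $\T$. Put $\Lambda_+=I\oplus\bigoplus_j\operatorname{diag}(z^{a_j},1)$, so that $\Lambda=\Lambda_+\Lambda(1)\wt\Lambda_+$. Since $\Lambda(1)$ has the same signature as $J$, we can write $\Lambda(1)=C_0JC_0^*$. Then
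\begin{equation}\label{out}
S_+=PM\Lambda_+C_0
\end{equation}
is a causal factor of $S$, and $\nu(S_+)=\sum_ja_j$.

\smallskip
{\em Proof of Theorem~\ref{main}:} Let $\rho$ send $f\in\K$ to the family of principal parts of $C_\zeta f$, $\zeta\in Z$. Since $Sf$ is analytic on $\T$, \eqref{rel} shows that $\rho$ maps $\K$ into $V$. By definition, $\K(E)=\rho^{-1}(U_E)$. Put $\K_\gamma=\rho^{-1}(W_\gamma)$. This is the space of $f\in\K$ such that $\wt X_\zeta f$ is analytic at $\zeta$ for every $\zeta\in Z$.

The function $\wt P$ is analytic and invertible for $1<|z|\le\infty$, and $P$ is invertible for $|z|<1$. Also, $\wt X_\zeta\wt P^{-1}$ is analytic and invertible at $\zeta$. Hence $f\mapsto u=\wt Pf$ identifies $\K_\gamma$ with the space of functions $u$ which are analytic for $|z|\ge1$, vanish at infinity, and have $S_0u$ analytic for $|z|\le1$. Passing to $\wt Mu$ replaces $S_0$ by $\Lambda$, and the dimension of this space is then seen to be $\sum_ja_j$. So the factor \eqref{out} satisfies
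\begin{equation}\label{eq}
\nu(S_+)=\dim\K_\gamma .
\end{equation}
In particular, $\ker\rho$ is finite dimensional, and therefore so is $\K$.

Conversely, let $S_+$ be any causal factor. Near $\zeta\in Z$ we have $\Delta_\zeta=\wt YJY$ with $Y=\wt S_+C_\zeta^{-1}$. By \eqref{lat}, the kernels of these matrices $Y$ make up a subspace $W_\gamma$ for some $\gamma\in\Gamma$. For $f\in\K_\gamma$, the function
$$w=J\wt S_+f=S_+^{-1}(Sf)$$
is analytic for $|z|\ge1$, vanishes at infinity, and is meromorphic in the disk. It is therefore determined by its principal parts in the open disk, and it determines $f$. By the local Smith form, the principal parts at a point of the functions $S_+^{-1}g$, with $g$ analytic, form a space whose dimension is the order of the zero of $\det S_+$ at that point. Thus $\dim\K_\gamma\le\nu(S_+)$.

Together with \eqref{eq}, this gives $\min\nu(S_+)=\min_\gamma\dim\K_\gamma$. With $L=\rho(\K)$ we have
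$$\dim\K_\gamma=\dim\ker\rho+\dim(L\cap W_\gamma),\qquad
\dim\K(E)=\dim\ker\rho+\dim(L\cap U_E).$$
Now \eqref{minmax} follows from Theorem~\ref{lin}. \qed

\begin{remark}
By \eqref{ae} and \eqref{eq}, the factor \eqref{out} attains the minimum in \eqref{minmax} for almost every $\gamma$. In particular, it is almost surely stable whenever a stable factor exists.
\end{remark}

\section{Riccati equations and real coefficients}

Let $A$, $D=D^*$ and $Q=Q^*$ be arbitrary complex $n\times n$ matrices. Consider the equation
\begin{equation}\label{are}
XDX+XA+A^*X+Q=0 .
\end{equation}
A solution is \emph{almost stabilizing} if the spectrum of $A+DX$ lies in the closed left half-plane. Put
$$\mathcal H=\begin{pmatrix}A&D\\-Q&-A^*\end{pmatrix},\qquad
\Omega=\begin{pmatrix}0&-I\\I&0\end{pmatrix},\qquad L_0=\{0\}\oplus\C^n .$$
Let $V_-$ and $V$ be the spectral subspaces of $\mathcal H$ for the open left half-plane and for the imaginary axis.

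The matrix $-i\mathcal H$ is selfadjoint for the form $[x,y]=iy^*\Omega x$. By the canonical form of such matrices \cite[Ch.~5]{GLR05}, $V$ is an orthogonal sum of spans of Jordan chains $x_1,\dots,x_{m_j}$ of $-i\mathcal H$, where $x_1$ is an eigenvector and $[x_a,x_b]=\varepsilon_j\delta_{a+b,m_j+1}$ with $\varepsilon_j=\pm1$. The correspondence $x_a\mapsto t^{-a}$ identifies the root subspace of a real eigenvalue $\zeta$ with the space \eqref{model} for $\Delta_\zeta=\operatorname{diag}(\varepsilon_jt^{m_j})$. Under it, $-i\mathcal H-\zeta I$ becomes multiplication by $t$. This defines $\sigma_k(\zeta)$, patterns, and $\Phi$. The space $U_E$ is spanned by the first $h_{E_\zeta}(m_j)$ vectors of each chain.

\begin{theorem}\label{ric}
Equation \eqref{are} has an almost stabilizing complex Hermitian solution if and only if $\sigma_1(\zeta)=0$ for every real eigenvalue $\zeta$ of $-i\mathcal H$, and
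$$\dim\big(L_0\cap(V_-\oplus U_E)\big)\le\Phi(E)\quad\text{for every pattern }E .$$
\end{theorem}

{\em Proof:} The range of $\binom IX$ is $\mathcal H$-invariant exactly when \eqref{are} holds, and $\mathcal H$ then acts on it as $A+DX$. It is Lagrangian exactly when $X=X^*$. So the required solutions correspond to the invariant Lagrangian subspaces which lie in $V_-\oplus V$ and meet $L_0$ trivially.

Since $(V_-\oplus V)^{[\perp]}=V_-$, the invariant Lagrangian subspaces lying in $V_-\oplus V$ are the spaces $V_-\oplus W$ with $W\in\mathcal W$. By \eqref{lat}, they exist only if all $\sigma_1(\zeta)$ vanish. Assume this, and let $\rho$ be the projection of $L_0\cap(V_-\oplus V)$ into $V$ along $V_-$. Let $L$ be its range. For every subspace $U\subset V$,
$$\dim\big(L_0\cap(V_-\oplus U)\big)=\dim\ker\rho+\dim(L\cap U).$$
It remains to apply Theorem~\ref{lin}. \qed

\smallskip
Our proofs used the connectedness of $\Gamma$. In the simplest case, this is the fact that the isotropic lines of an indefinite Hermitian plane form a circle. An indefinite real symmetric plane has just two isotropic lines, and the choice between them can encode a Boolean variable.

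\begin{theorem}\label{real}
The following problems are NP-hard.

(a) Given matrices $A$, $D=D^T$, $Q=Q^T$ over $\mathbb Q$ for which $\mathcal H$ is nilpotent, decide whether \eqref{are} has a real symmetric solution. (Every solution is then almost stabilizing.)

(b) Given a Laurent matrix polynomial $S$ of degree one over $\mathbb Q$ which satisfies the assumptions of Section II with $Z=\{1\}$, decide whether it has a stable factor with real coefficients.

They remain NP-hard for data which are known to admit a complex Hermitian solution or a complex stable factor, respectively.
\end{theorem}

{\em Proof:} (a) We reduce from 3-SAT. Take a formula in variables $x_1,\dots,x_s$ with clauses numbered $0,\dots,c-1$, each involving three distinct variables. Put $d_j=c+s-j$. Let $\Pi_j$ be a real plane with basis $e_j,f_j$. On $\bigoplus_j\Pi_j$ define a symmetric form $b$ by $b(e_j,f_j)=b(f_j,e_j)=1$, all other products of basis vectors being zero. Consider the graded space
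$$\mathcal V=\bigoplus_l\mathcal V_l,\qquad \mathcal V_l=\text{a copy of}\bigoplus_{j:\ -d_j\le l<d_j}\Pi_j .$$
Let $N:\mathcal V_l\to\mathcal V_{l+1}$ be the identity on the planes present in both layers, and zero on the others. Put $\omega(x,y)=(-1)^lb(x,y)$ for $x\in\mathcal V_l$ and $y\in\mathcal V_{-1-l}$, and let all other pairs of layers be orthogonal. Then $\omega$ is a symplectic form, $N$ is nilpotent, and $\omega(Nx,y)=-\omega(x,Ny)$.

We define a subspace $\mathcal L_l\subset\mathcal V_l$ of half dimension in each layer.
\begin{itemize}
\item For $l\ge c$, it is spanned by the vectors $e_j+f_j$ of that layer.
\item For $0\le l<c$, consider clause $l$. If its $a$th literal is $x_j$, put $(v_a,u_a)=(e_j,f_j)$. If it is $\neg x_j$, put $(v_a,u_a)=(f_j,e_j)$. Let $\mathcal L_l$ be spanned by $e_j+f_j$ for the variables not in the clause, and by
$$u_a+\sum_{a'=1}^3T_{aa'}v_{a'}\quad(a=1,2,3),\qquad
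T=\begin{pmatrix}2&-1&-1\\-1&2&-1\\-1&-1&2\end{pmatrix}.$$
\item For $l<0$, it is the $\omega$-annihilator of $\mathcal L_{-1-l}$ in $\mathcal V_l$.
\end{itemize}
The sum $\mathcal L=\bigoplus_l\mathcal L_l$ is Lagrangian. In polynomial time we find a rational symplectic basis in which $\mathcal L=\{0\}\oplus\mathbb R^n$. In this basis $N$ has the form $\mathcal H$. The real symmetric solutions of \eqref{are} correspond to the real $N$-invariant Lagrangian subspaces complementary to $\mathcal L$.

To a truth assignment, attach the lines $\ell_j=\mathbb Re_j$ if $x_j$ is true, and $\ell_j=\mathbb Rf_j$ if it is false. Taking these lines in every layer gives an invariant Lagrangian subspace. In a layer $l\ge c$ it is complementary to $\mathcal L_l$. In a layer $0\le l<c$ it is complementary to $\mathcal L_l$ exactly when the principal minor of $T$ indexed by the false literals is nonzero. The principal minors of orders $0,1,2,3$ equal $1,2,3,0$, so this happens exactly when clause $l$ is satisfied. Complementarity passes to the negative layers by taking annihilators. Thus a satisfying assignment gives a real solution.

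Conversely, let $W$ be a real invariant Lagrangian subspace complementary to $\mathcal L$. Put $\mathcal U_l=\bigoplus_{k\ge l}\mathcal V_k$. From a Jordan chain of length $2d_j$, this space takes the first $\min(2d_j,(d_j-l)_+)$ vectors. Hence its complexification is of the form $U_E$. All chains have even length, so $\sigma_1=0$. Applying \eqref{upper} to the complexifications, and using $\Phi(E)\le\frac12\dim U_E$, we get
$$\dim(W\cap\mathcal U_l)\ge\tfrac12\dim\mathcal U_l=\dim(\mathcal L\cap\mathcal U_l).$$
Since $W\cap\mathcal L=\{0\}$, equality holds, and $\mathcal U_l=(W\cap\mathcal U_l)\oplus(\mathcal L\cap\mathcal U_l)$ for every $l$. Let $W_l$ be the projection of $W\cap\mathcal U_l$ to $\mathcal V_l$. It follows that
$$\mathcal V_l=W_l\oplus\mathcal L_l,\qquad NW_l\subset W_{l+1}.$$

For $l<0$ and $x,y\in W\cap\mathcal U_l$, we have $\omega(x,N^{-1-2l}y)=0$. This says that $W_l$ is $b$-isotropic. Now $\mathcal V_{-d_j}=\Pi_1\oplus\dots\oplus\Pi_j$, and we claim that
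$$W_{-d_j}=\ell_1\oplus\dots\oplus\ell_j$$
for some isotropic lines $\ell_k\subset\Pi_k$. Indeed, by induction $W_{-d_j}$ contains $\ell_1\oplus\dots\oplus\ell_{j-1}$. Being isotropic, it lies in $\ell_1\oplus\dots\oplus\ell_{j-1}\oplus\Pi_j$, and its dimension is $j$. This proves the claim. Each $\ell_j$ is $\mathbb Re_j$ or $\mathbb Rf_j$, so these lines define an assignment. Since $N$ identifies the layers with $-c\le l<c$, we have $W_l=\bigoplus_j\ell_j$ in all of them. Complementarity to $\mathcal L_l$ shows that every clause is satisfied.

A complex solution exists for every formula. The lines $\C(e_j+if_j)$, taken in every layer, give an invariant subspace which is Lagrangian for the form $i\omega(x,\bar y)$. In a clause layer, complementarity means that $\det(T+i\operatorname{diag}(\eta_1,\eta_2,\eta_3))\ne0$ for certain signs $\eta_a$. The real part of this determinant is $-2(\eta_1\eta_2+\eta_1\eta_3+\eta_2\eta_3)\ne0$. The other layers are handled as before.

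(b) For the data constructed in (a), put
$$S(z)=\begin{pmatrix}(1+z)(1+z^{-1})Q&(1+z)A^T+(z-1)I\\(1+z^{-1})A+(z^{-1}-1)I&D\end{pmatrix}.$$
If $X$ is a Hermitian solution of \eqref{are}, direct multiplication gives
$$S=F\begin{pmatrix}0&I\\I&D\end{pmatrix}\wt F,\qquad
F=\begin{pmatrix}(1+z)(A+DX)^*+(z-1)I&-(1+z)X\\0&I\end{pmatrix}.$$
Here $\det F=(z-1)^n$, because $A+DX$ is nilpotent. The middle matrix is congruent over $\mathbb R$ to $J=\operatorname{diag}(I_n,-I_n)$. So $S$ satisfies the assumptions of Section II with $Z=\{1\}$, and it has a stable factor, which is real if $X$ is real.

Conversely, let $S_+$ be a real stable factor. By the identity in Remark~\ref{class}, its upper block row has degree at most one and its lower block row is constant. Write these rows as $(1+z)C_1+(z-1)C_2$ and $C_3$. Comparing coefficients in \eqref{fac}, we find that $C_1JC_2^T$ is symmetric and that
$$C_1JC_1^T=Q,\quad C_2JC_2^T=0,\quad C_1JC_3^T=A^T,\quad C_2JC_3^T=I,\quad C_3JC_3^T=D .$$
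The rows of $C_2$ therefore span a $J$-isotropic space of dimension $n$, which is its own orthogonal complement. For $X=-C_1JC_2^T$ we have $(C_1+XC_3)JC_2^T=0$, so the rows of $C_1+XC_3$ lie in this space. Hence $(C_1+XC_3)J(C_1+XC_3)^T=0$. This is \eqref{are} for the real symmetric matrix $X$. \qed

\section{Examples}

We first show that the choice made in Procedure 1 matters. Let
$$S(z)=\begin{pmatrix}0&(z-1)^2\\(z^{-1}-1)^2&0\end{pmatrix}.$$
Extracting $P=\operatorname{diag}((z-1)^2,1)$ leaves a constant matrix, so a stable factor exists. Extracting $P=(z-1)I$ instead leaves $-\left(\begin{smallmatrix}0&z\\z^{-1}&0\end{smallmatrix}\right)$, which has no stable factor.

Next, consider
$$S_1(z)=\begin{pmatrix}1&z-1\\z^{-1}-1&0\end{pmatrix}.$$
Its leading principal minors on $\T$ are $1$ and $-|z-1|^2$, so it satisfies the assumptions of \cite{ES}. One eigenvalue behaves like $-t^2$ at $z=1$. Thus $n_1=n_2=1$ and $\sigma_2=-1$, and the patterns $\emptyset,\{1\},\{2\},\{1,2\}$ have capacities $0,0,0,1$. The space $\K$ is spanned by $(0,(z-1)^{-1})^T$, so the corresponding dimensions of $\K(E)$ are $0,1,1,1$. The classical test $\K(\emptyset)=\{0\}$ is passed. Nevertheless, by Theorem~\ref{main}, every causal factor has a zero in the open disk. The minimum $\nu=1$ is attained by $\left(\begin{smallmatrix}z&0\\1-z&1-z\end{smallmatrix}\right)$.

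Finally, add a scalar block:
$$S_2=S_1\oplus(z-1)(z^{-1}-1).$$
Now $n_1=n_2=2$ and $\sigma_2=0$, so $\Phi(E)=\#E$. The space $\K$ gains the function $(0,0,z(z-1)^{-2})^T$, and $\dim\K(E)=\#E$ for every $E$. By Theorem~\ref{main}, $S_2$ has a stable factor, although its direct summand $S_1$ has none. Indeed,
$$S_2=F\begin{pmatrix}0&1&0\\1&0&0\\0&0&1\end{pmatrix}\wt F,\qquad
F(z)=\begin{pmatrix}z-1&0&z\\0&1&0\\0&1&z-1\end{pmatrix},\qquad\det F=(z-1)^2 .$$

\end{document}
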